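\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amsthm,amssymb,url}
\usepackage[ruled]{algorithm2e}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ga}{\mathrm{Ga}}
\newcommand{\Ren}{\mathrm{R}_{1+s}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Latent Dirichlet Allocation Model Training with Sharp Inherent Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collapsed Gibbs Sampling (CGS), the standard training algorithm for Latent Dirichlet Allocation (LDA), is randomized and therefore has some differential privacy of its own. The known bound on its privacy loss, due to Zhao et al., is about $4n\log(1+1/\beta)$ per iteration, where $n$ is the largest word frequency and $\beta$ is the topic-word prior. We prove that one scan of all the other tokens reveals no more about a replaced word than two Gamma variables do, however large the corpus is. Hence, for every $\delta>0$, the long-run $(\epsilon,\delta)$ loss of unmodified CGS is at most $2\log(1+n/\beta)+1/\beta$ per iteration, even if every sampled topic is observed. The leading term $2\log n$ is optimal. For $\delta=0$, we show that the worst-case loss per iteration is $n\log(1+1/\beta)+O(\log n)$. We then give an algorithm, \textsf{IDP-LDA}, that also publishes the topic-word statistics in each iteration and injects no noise into the sampler. When the topics of a document are withheld, it protects that entire document without clipping, at a cost independent of the corpus size.
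\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{atent} Dirichlet Allocation (LDA)~\cite{blei} summarizes a text collection by a small number of topics, and it is commonly trained by Collapsed Gibbs Sampling (CGS)~\cite{griffiths}. The text may be as sensitive as clinical notes or private mail, and trained topic models are vulnerable to membership inference~\cite{manzonelli}. Distributed training exposes still more, because topic assignments and word counts are exchanged while the sampler runs.

Differential privacy (DP)~\cite{dwork} quantifies this exposure. Zhao et al.~\cite{zhao} bounded the \emph{inherent} privacy loss of CGS against an adversary who watches every sampled topic. If no word occurs more than $n$ times, their Theorem~1 gives the worst-case bound
\begin{equation}\label{eq:old}
2\log(1+n/\beta)+(4n-2)\log(1+1/\beta)
\end{equation}
per iteration for the replacement of one word. The first term pays for the topic of the replaced word. The second pays for the \emph{related words}, which are the other occurrences of the old and the new word. To remove the second term and to protect the counts, their algorithm \textsf{HDP-LDA} samples from noisy, clipped counts. Later private versions of CGS also perturb the sampler~\cite{sub,rdp}.

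This leaves two questions. Is the loss of CGS really linear in the word frequencies? Must the sampler be perturbed before its intermediate statistics can be published? We answer both in the negative for every $\delta>0$. The paper makes four contributions.

\begin{enumerate}
\item We show that a full scan of the related words can be simulated from two Gamma variables (Proposition~\ref{prop:window}). The resulting R\'enyi bound depends only on $\beta$ and the order, and it is exactly the supremum over corpora.
\item We replace the linear term of \eqref{eq:old} by a term free of $n$, which tends to $1/\beta$ as the number of iterations grows (Theorem~\ref{thm:main}). A matching lower bound shows that the long-run loss per iteration is $(2+o(1))\log n$ for each $\delta\in(0,1)$ (Theorem~\ref{thm:lower}).
\item For pure DP, we divide the leading term of \eqref{eq:old} by four and prove that the new coefficient is optimal (Theorems~\ref{thm:pure} and~\ref{thm:lower}).
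\item We propose \textsf{IDP-LDA}, which publishes a posterior draw of the model after each iteration of an unperturbed chain. We prove a word-level guarantee for the whole training process (Theorem~\ref{thm:word}), and a document-level guarantee that needs neither clipping nor a bound on the corpus (Theorem~\ref{thm:doc}).
\end{enumerate}

Section~\ref{sec:related} covers earlier work and Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:inherent} analyzes CGS, and Section~\ref{sec:idp} presents \textsf{IDP-LDA}. Section~\ref{sec:eval} compares the bounds numerically and Section~\ref{sec:conclusion} concludes. Longer proofs are in the appendices.

\section{Related Work}\label{sec:related}
\subsection{Accounting for Differential Privacy}
We use the R\'enyi accounting of Mironov~\cite{mironov} and Blackwell's comparison of experiments~\cite{blackwell}. Cesar and Rogers~\cite{cesar} bounded the R\'enyi divergence of the exponential mechanism by Hoeffding's lemma, and we apply their argument to the replaced word. Our document-level guarantee is a form of the joint DP of Kearns et al.~\cite{kearns}.

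\subsection{LDA Training with Differential Privacy}
The closest work is~\cite{zhao}, which extends~\cite{zhaoconf}. Huang and Chen~\cite{sub} reduced the privacy budget of noisy CGS by subsampling. Huang et al.~\cite{rdp} combined R\'enyi accounting with truncated Gaussian noise on the counts and a perturbed sampling distribution. These methods modify the sampler and, as noted in~\cite{manzonelli}, calibrate their noise to a single word. To our knowledge, \eqref{eq:old} has remained the best general bound for the trajectory of unmodified CGS. Private variational~\cite{park} and spectral~\cite{decarolis} methods add noise to different training algorithms.

\subsection{Intrinsic Privacy of Sampling}
The privacy of one posterior draw was studied in~\cite{wang,geumlek} and recently by Zhou and Liu~\cite{zhou}. R\'enyi bounds for Beta and Dirichlet draws appear in~\cite{geumlek,ponnoprat,zhou}, and Lemma~\ref{lem:gamma} is a calculation of the same kind. Foulds et al.~\cite{foulds} composed the privacy costs of Gibbs updates one at a time. Bertazzi et al.~\cite{bertazzi} bounded the loss along Langevin trajectories.

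Machanavajjhala et al.~\cite{machanavajjhala} studied synthetic data from a Dirichlet--multinomial model and relaxed pure DP to disregard improbable outputs. Menicucci et al.~\cite{menicucci} treat Pitman--Yor urns. Such urns are exchangeable, so all their draws can be simulated from one posterior sample. A CGS scan is not exchangeable, since it removes tokens and reweights the topics adaptively. We handle it with two classical tools: the embedding of urns in exponential clocks, due to Athreya and Karlin~\cite{athreya} and to Rubin (see~\cite{davis}), and the representation of a linear birth process as a mixed Poisson process~\cite{kendall}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Collapsed Gibbs Sampling for LDA}
A corpus $D$ has $N$ tokens, listed document by document. Token $i$ carries a word $w_i$ from a public vocabulary of size $V\ge2$ and a topic $z_i\in\{1,\dots,K\}$, where $K\ge2$. LDA gives each topic a word distribution $\phi_k\sim\mathrm{Dir}(\beta)$ and each document a topic distribution $\theta_m\sim\mathrm{Dir}(\alpha)$, with $\alpha,\beta>0$. Let $n_k^t$ count the tokens with word $t$ and topic $k$, let $n_m^k$ count the tokens of document $m$ with topic $k$, and let $n_k=\sum_t n_k^t$.

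CGS starts from independent uniform topics. Each of its $T$ iterations updates tokens $1,\dots,N$ in order. A token with word $t$ in document $m$ receives topic $k$ with probability
\begin{equation}\label{eq:cgs}
p_k\propto u_k=b_k\,g(n_k^t),\qquad b_k=\frac{n_m^k+\alpha}{n_k+V\beta},
\end{equation}
where $g(x)=\min\{x,C\}+\beta$. All counts are current and exclude the token being updated. Plain CGS has $C=\infty$, and each of its updates preserves the posterior law of the topics. We also allow a positive integer $C$, which is the clipping of~\cite{zhao}. Given the topics, $b_k$ does not depend on the words.

\subsection{Differential Privacy and R\'enyi Divergence}
\begin{definition}
A mechanism with output law $P_D$ is $(\epsilon,\delta)$-DP if $P_D(S)\le e^\epsilon P_{D'}(S)+\delta$ for all neighbors $D,D'$ and all events $S$. The case $\delta=0$ is called pure DP.
\end{definition}

For $s>0$, the R\'enyi divergence of order $1+s$ is
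\[
\Ren(P\|P')=\tfrac1s\log\E_P\big[(dP/dP')^s\big].
\]
It is nonnegative, nondecreasing in $s$ and additive over products, and post-processing cannot increase it~\cite{erven}. Put $\ell=\log(1/\delta)$ for $\delta\in(0,1)$. We use two further facts~\cite{mironov}.
\begin{itemize}
\item \textbf{Composition.} If an output is produced in blocks, and block $i$ has divergence at most $\rho_i$ given any history, then the whole output has divergence at most $\sum_i\rho_i$.
\item \textbf{Conversion.} If $\Ren(P_D\|P_{D'})\le\rho$ for all ordered pairs of neighbors, then the mechanism is $(\rho+\ell/s,\delta)$-DP.
\end{itemize}
For $W,B>0$, conversion will lead to the quantity
\begin{align}
\Delta(W,B)&=\min_{0<s<\beta/B}\Big\{\frac{W(1+s)}{\beta-sB}+\frac{\ell}{s}\Big\}\nonumber\\
&=\frac{W+2\sqrt{W(B+\beta)\ell}+B\ell}{\beta}.\label{eq:Delta}
\end{align}
To check the equality, set $y=sB$ and $A=W(B+\beta)/B$. The objective becomes $A/(\beta-y)+B\ell/y-W/B$, whose minimum is $(\sqrt A+\sqrt{B\ell})^2/\beta-W/B$.

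\begin{definition}
We write $(P,P')\preceq(Q,Q')$ if a single randomized map sends $Q$ to $P$ and $Q'$ to $P'$.
\end{definition}

\subsection{Gamma Distributions}
Let $\Ga(a)$ be the Gamma law with shape $a$ and scale one, and let $\Ga(0)$ be the point mass at zero.

\begin{lemma}\label{lem:gamma}
For $a>0$, $c\ge1$ and $0<s<a/c$,
\begin{align*}
&\Ren(\Ga(a+c)\|\Ga(a))+\Ren(\Ga(a)\|\Ga(a+c))\\
&\quad=\frac1s\log\frac{\Gamma(a+c+sc)\Gamma(a-sc)}{\Gamma(a+c)\Gamma(a)}
\le\frac{(1+s)c^2}{a-sc}.
\end{align*}
\end{lemma}
\begin{proof}
Integrating the densities gives the equality. By Gauss's product formula, the ratio of Gamma functions is
\begin{equation}\label{eq:product}
\prod_{j\ge0}\frac{x_j(x_j+c)}{(x_j+c+sc)(x_j-sc)},\qquad x_j=a+j.
\end{equation}
The $j$th factor equals $1+s(1+s)c^2/[(x_j+c+sc)(x_j-sc)]$. Its logarithm is at most $s(1+s)c^2/[(x_j-sc+1)(x_j-sc)]$, and these terms telescope.
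\end{proof}

\section{Sharp Inherent Privacy of CGS Training}\label{sec:inherent}
This section explains where the earlier analysis is loose, bounds the loss between two updates of the replaced word, and sums over the training run. It ends with matching lower bounds.

\subsection{Limitations of the Existing Analysis}\label{sec:limits}
\begin{itemize}
\item \textbf{Each related word is charged separately.} The bound \eqref{eq:old} charges $2\log(1+1/\beta)$ for every related word. Composing these charges in R\'enyi divergence still gives a total proportional to $n$. Allowing $\delta>0$ therefore does not remove the linear term without a new argument.
\item \textbf{Noise is fed to the sampler.} Theorem~3 of~\cite{zhao} assigns \textsf{HDP-LDA} a loss of $\epsilon_L+2\log(1+C/\beta)$ per iteration, where $\epsilon_L$ pays for Laplace noise on the counts. Its proof treats the noisy counts as equal on the two corpora throughout an iteration. This is valid if they are floored at zero and frozen during the iteration. If they are updated after each draw, the pure loss is again unbounded in $n$ (Appendix~\ref{app:hdp}).
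\end{itemize}

\subsection{Model Assumptions}
\subsubsection{Adversary}
As in the inherent privacy analysis of~\cite{zhao}, the curator is trusted and the adversary sees the \emph{transcript}, which consists of the initial topics and all $NT$ sampled topics. Published counts are added in Section~\ref{sec:idp}.

\subsubsection{Neighboring Corpora}
Neighbors $D,D'$ differ only at one token $r$, whose word is $t$ in $D$ and $t'$ in $D'$. In both corpora every word occurs at most $n$ times. This is no restriction when $n=N$. We write
\begin{align*}
L&=\log\big(1+\min\{n,C\}/\beta\big),\\
\epsilon_R&=\min\big\{2TL,\;TL^2/2+L\sqrt{2T\ell}\big\}.
\end{align*}
Primed weights and probabilities refer to $D'$.

\subsection{Basic Idea}
The $T$ updates of token $r$ split the remaining updates into $T+1$ intervals, which we call \emph{windows}. Within a window, $z_r$ is constant and no token is updated twice.

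The replacement changes the count of word $t$ in topic $z_r$ by one. Suppose that $J$ copies of $t$ have drawn this topic in the current window. They stay there until the window ends, so the replacement now changes the weight of the topic by a factor of at most $1+1/(\beta+J)$. Each such draw thus makes the later ones less informative.

There may be arbitrarily many updates between two such draws. The next lemma shows that one exponential waiting time accounts for all of them, and that one Gamma variable generates all the waiting times.

\begin{lemma}[Simulation by clocks]\label{lem:clock}
Let $P,P'$ be laws of a finite sequence of draws from $\{1,\dots,K\}$. Given the earlier draws, outcome $k$ has probability proportional to $u_k>0$ under $P$ and to $u'_k>0$ under $P'$. Take finitely many labels $\gamma$, called clocks, each with two shapes $a_\gamma,a'_\gamma>0$.

Suppose that before each draw, as a function of the earlier draws, every outcome with $u_k\ne u'_k$ is attached to a clock, with distinct outcomes attached to distinct clocks. Let $J_\gamma$ count the earlier draws whose result was attached to $\gamma$ when it was drawn. Suppose also that, whenever $k$ is attached to $\gamma$,
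\begin{equation}\label{eq:between}
\frac{u_k}{u'_k}\ \text{ lies between }\ 1\ \text{ and }\ \frac{a_\gamma+J_\gamma}{a'_\gamma+J_\gamma},
\end{equation}
endpoints included. Then
\[
(P,P')\preceq\Big(\bigotimes_\gamma\Ga(a_\gamma),\ \bigotimes_\gamma\Ga(a'_\gamma)\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:clock}.
\end{proof}

\subsection{Privacy Loss in Each Update Cycle}
We begin with the replaced word. The bound $2L$ below is from~\cite{zhao}, and the quadratic bound follows~\cite{cesar}.

\begin{proposition}\label{prop:replaced}
Given any history, the laws $p,p'$ of an update of token $r$ satisfy $|\log(p_k/p'_k)|\le2L$ for all $k$, and
\[
\Ren(p\|p')\le\min\{2L,(1+s)L^2/2\}.
\]
\end{proposition}
\begin{proof}
Since $|\log(u_k/u'_k)|\le L$, the variable $Y=\log(p_k/p'_k)$ with $k\sim p$ lies in an interval of length $2L$. That interval contains zero because $\E e^{-Y}=1$. Hoeffding's lemma gives $1=\E e^{-Y}\le e^{-\E Y+L^2/2}$, so $\E Y\le L^2/2$. A second application gives $\E e^{sY}\le e^{s(1+s)L^2/2}$.
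\end{proof}

Next we treat all the other tokens of a window at once.

\begin{proposition}\label{prop:window}
Given any history, the laws $P,P'$ of all topics drawn in a window satisfy
\[
(P,P')\preceq\big(\Ga(\beta+1)\otimes\Ga(\beta),\ \Ga(\beta)\otimes\Ga(\beta+1)\big).
\]
In particular, $\Ren(P\|P')\le\rho(s)$ for $0<s<\beta$, where
\begin{equation}\label{eq:rho}
\rho(s)=\frac1s\log\frac{\Gamma(\beta+1+s)\Gamma(\beta-s)}{\Gamma(\beta+1)\Gamma(\beta)}\le\frac{1+s}{\beta-s}.
\end{equation}
\end{proposition}
\begin{proof}
Let $k=z_r$ in this window. The weights in \eqref{eq:cgs} agree on $D$ and $D'$, except for outcome $k$ at tokens with word $t$ or $t'$.

At a token with word $t$, attach $k$ to a clock with shapes $(\beta+1,\beta)$ whenever its two weights differ. Let $x$ count the tokens with word $t$ and topic $k$, other than $r$ and the current token. The $J$ earlier draws counted by this clock placed $J$ distinct such tokens in topic $k$, and none of them has been updated since. Hence $x\ge J$ and
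\[
1\le\frac{u_k}{u'_k}=\frac{g(x+1)}{g(x)}\le\frac{\beta+1+J}{\beta+J}.
\]
At tokens with word $t'$, use a second clock with shapes $(\beta,\beta+1)$. The same inequalities then hold for $u'_k/u_k$. Lemma~\ref{lem:clock} gives the first claim, and Lemma~\ref{lem:gamma} with $a=\beta$, $c=1$ gives \eqref{eq:rho}.
\end{proof}

\subsection{Privacy Loss in the Whole Training}
\begin{theorem}[Main theorem]\label{thm:main}
For all $N,K,V,\alpha,\beta,C$ and $0<s<\beta$, the transcript of $T$ iterations satisfies
\begin{multline}\label{eq:main}
\Ren(P_D\|P_{D'})\le T\min\{2L,(1+s)L^2/2\}\\+(T+1)\rho(s).
\end{multline}
For every $\delta\in(0,1)$, it is $(\epsilon,\delta)$-DP with
\begin{equation}\label{eq:maineps}
\epsilon=\epsilon_R+\frac{T+1+2\sqrt{(T+1)(1+\beta)\ell}+\ell}{\beta}.
\end{equation}
\end{theorem}
\begin{proof}
The initial topics have the same law on both corpora. Composing the $T$ updates of $r$ and the $T+1$ windows gives \eqref{eq:main}.

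Let $s_2$ attain $\Delta(T+1,1)$ in \eqref{eq:Delta}. Conversion at $s_2$ gives $\epsilon=2TL+\Delta(T+1,1)$. For the other branch of $\epsilon_R$, let $s_1=\sqrt{2\ell/(TL^2)}$ and convert at $s=\min\{s_1,s_2\}$. Both $(1+s)L^2/2$ and $(1+s)/(\beta-s)$ increase with $s$, and $\ell/s\le\ell/s_1+\ell/s_2$. The result is therefore at most $TL^2/2+L\sqrt{2T\ell}+\Delta(T+1,1)$.
\end{proof}

The second term of \eqref{eq:maineps} covers all related words and involves neither $n$ nor $N$. For plain CGS with fixed $\beta$ and $\delta$, the total loss falls from $O(Tn)$ to $O(T\log n)$. With a finite $C$, the guarantee holds uniformly over all corpora, although no noise is added.

The same window structure improves the pure bound.

\begin{theorem}\label{thm:pure}
The transcript is $(\epsilon,0)$-DP with
\[
\epsilon=T(n-1)\log(1+1/\beta)+(3T+1)L.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pure}.
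\end{proof}

\subsection{Limits of Inherent Privacy}
Let $\epsilon^*_T(n,\delta)$ be the least $\epsilon$ for which the transcript is $(\epsilon,\delta)$-DP on all corpora with word frequencies at most $n$.

\begin{theorem}\label{thm:lower}
Fix $\alpha,\beta>0$.
\begin{enumerate}
\item[(a)] Let $C=\infty$, $K=2$, $V=3$ and $0<s<\beta$. The supremum of the divergence of one window, over neighboring corpora and histories, equals $\rho(s)$.
\item[(b)] Let $C=\infty$, and fix $V\ge K\ge2$ and $\delta\in(0,1)$. As $n\to\infty$, both $\liminf_{T\to\infty}\epsilon^*_T(n,\delta)/T$ and $\limsup_{T\to\infty}\epsilon^*_T(n,\delta)/T$ equal $(2+o(1))\log n$.
\item[(c)] For all $C,K,T$ and $n$,
\[
\liminf_{V\to\infty}\epsilon^*_T(n,0)\ge T(n-1)\log(1+1/\beta).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part (c) shows that $\delta>0$ is necessary in Theorem~\ref{thm:main}. The logarithm in part (b) comes from the topic of the replaced word itself. Theorem~\ref{thm:doc} below removes it by withholding the topics of the protected document.

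\section{\textsf{IDP-LDA}: Inherently Private LDA Training}\label{sec:idp}
\subsection{Algorithm}
Exact topic-word counts reveal the word frequencies, so only a randomized version can be published. Algorithm~\ref{alg:idp} publishes the Gamma variables that generate a posterior draw of the topics. The chain never reads these values.

\begin{algorithm}[t]
\caption{\textsf{IDP-LDA}}\label{alg:idp}
\KwIn{Corpus $D$; parameters $\alpha,\beta,K,T$; clipping bound $C\le\infty$}
Draw independent uniform topics for all tokens\;
\For{$i=1,\dots,T$}{
Update each token in order by \eqref{eq:cgs}\;
Draw $G_k^t\sim\Ga(n_k^t+\beta)$ independently for all $k,t$\;
Publish $G$ and the model $\phi_k^t=G_k^t/\sum_vG_k^v$\;
}
\end{algorithm}

Given the topics, $G_k^t-\beta$ is an unbiased estimate of $n_k^t$ with variance $n_k^t+\beta$, and $\phi_k$ has its exact conditional posterior law. For $C=\infty$ the chain is plain CGS, so the law of the published model converges to the LDA posterior.

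\subsection{Word-Level Privacy Analysis}
\begin{theorem}\label{thm:word}
Under word replacement, the transcript and all $T$ published matrices of \textsf{IDP-LDA} are together $(\epsilon,\delta)$-DP with
\[
\epsilon=\epsilon_R+\Delta(2T+1,1).
\]
\end{theorem}
\begin{proof}
Given the transcript, the $T$ matrices are independent. In each, only the cells $(z_r,t)$ and $(z_r,t')$ have different laws on $D$ and $D'$. These two cells are obtained from the Gamma pair of Proposition~\ref{prop:window} by adding independent Gamma variables whose shapes are the counts without token $r$. Each matrix thus adds at most $\rho(s)$ to \eqref{eq:main}. Convert as in Theorem~\ref{thm:main}.
\end{proof}

Like \textsf{HDP-LDA}, this protects the topics and the published counts of every iteration. Its long-run loss per iteration is at most $\min\{2L,L^2/2\}+2/\beta$, and the counts used for sampling are neither noisy nor frozen.

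\subsection{Document-Level Privacy Analysis}
Now let $D$ be obtained from $D'$ by inserting one document $d$, in which word $t$ occurs $f_t$ times. Assume that
\[
\sum_tf_t^2\le F,\qquad\max_tf_t\le B,\qquad 1\le B\le F.
\]
Nothing is assumed about the other documents. The adversary sees all published matrices and every topic of every token outside $d$.

\begin{theorem}\label{thm:doc}
Let $C=\infty$, $W=(3T+2)F$ and $0<s<\beta/B$. In both directions, the adversary's views on $D$ and $D'$ satisfy
\[
\Ren\le\frac{W(1+s)}{\beta-sB}.
\]
Hence the view, and in particular the sequence of published models, is $(\Delta(W,B),\delta)$-DP under insertion or deletion of such a document.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:doc}.
\end{proof}

For $\epsilon\le1$ and $\delta\le1/e$, the choice $\beta=16W\ell/\epsilon^2$ gives
\[
\Delta(W,B)\le\epsilon^2/16+\epsilon/\sqrt2+\epsilon^2/16\le\epsilon.
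\]
Any such privacy target is therefore met by exact CGS with a prior that does not depend on $N,K,V$ or $\alpha$. In \textsf{HDP-LDA}, a small $\epsilon$ requires $C\ll\beta$, which keeps the word factor $g$ nearly constant on every corpus. Here the counts can outgrow the prior as the corpus grows.

\section{Evaluation of the Bounds}\label{sec:eval}
Table~\ref{tab} evaluates the three bounds for plain CGS. Its entries come from the formulas; we ran no experiments.

\begin{table}[h]
\centering
\caption{Bounds on $\epsilon/T$ for $n=10^4$, $T=100$, $C=\infty$ (rounded)}\label{tab}
\begin{tabular}{cccc}
\hline
$\beta$ & Bound \eqref{eq:old} of \cite{zhao} & Theorem~\ref{thm:pure} & Theorem~\ref{thm:main}\\
 & $\delta=0$ & $\delta=0$ & $\delta=10^{-6}$\\
\hline
$0.01$ & $1.8\times10^5$ & $4.6\times10^4$ & $218$\\
$1$ & $2.8\times10^4$ & $7.0\times10^3$ & $20.6$\\
$100$ & $407$ & $113$ & $9.3$\\
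\hline
\end{tabular}
\end{table}

The improved values are still large. By Theorem~\ref{thm:lower}(b), a large loss is unavoidable for large $n$ when all topics of an unclipped chain are exposed. Our guarantees with small $\epsilon$ use clipping or withhold the protected document's topics, and in both cases they need a strong prior. We do not claim that such a prior yields more accurate models than noise injection.

\section{Conclusion}\label{sec:conclusion}
One scan of the related words in CGS can be simulated from two Gamma variables. This lowers the inherent privacy loss from linear to logarithmic in the word frequencies for every $\delta>0$, with the optimal leading constant. For pure DP the loss stays linear, and we found its optimal coefficient. The same simulation gives word-level and document-level guarantees for publishing posterior draws from an unperturbed chain.

\appendices

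\section{Proof of Lemma~\ref{lem:clock}}\label{app:clock}
\begin{proof}
We construct a simulator that receives independent Gamma variables $G_\gamma$. It knows both lists of shapes and both weight functions, but it is not told which shapes generated its input.

\emph{Step 1: waiting times.} Given $G$, generate a Poisson process on $(0,\infty)$ with intensity $Ge^{\tau}$ at time $\tau$. Let its points be $\tau_1<\tau_2<\cdots$, and put $\tau_0=0$. If $G\sim\Ga(a)$, the first $q$ points have joint density
\begin{align*}
&\E\big[G^qe^{-G(e^{\tau_q}-1)}\big]\,e^{\tau_1+\dots+\tau_q}\\
&\qquad=\frac{\Gamma(a+q)}{\Gamma(a)}e^{-(a+q)\tau_q+\tau_1+\dots+\tau_q}\\
&\qquad=\prod_{j=0}^{q-1}(a+j)e^{-(a+j)(\tau_{j+1}-\tau_j)}.
\end{align*}
The gaps $E_j=\tau_{j+1}-\tau_j$ are thus independent exponentials with rates $a+j$, and their construction does not use $a$. Apply it independently to each $G_\gamma$ to obtain $E_{\gamma,0},E_{\gamma,1},\dots$

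\emph{Step 2: one draw.} Each clock keeps an index $j_\gamma$, initially $0$, and a residual time $X_\gamma$, initially $E_{\gamma,0}$. We will maintain $j_\gamma\le J_\gamma$.

Suppose $k$ is attached to $\gamma$, and put $\mu=a_\gamma+j_\gamma$ and $\mu'=a'_\gamma+j_\gamma$. The ratio $(a_\gamma+j)/(a'_\gamma+j)$ moves monotonically toward $1$ as $j$ grows. By \eqref{eq:between}, $u_k/u'_k$ therefore lies between $1$ and $\mu/\mu'$. Since $u_k\ne u'_k$, we have $\mu\ne\mu'$ and
\[
A_k=\frac{u_k-u'_k}{\mu-\mu'}>0,\qquad H_k=\frac{u'_k\mu-u_k\mu'}{\mu-\mu'}\ge0.
\]
These numbers satisfy
\begin{equation}\label{eq:affine}
u_k=A_k\mu+H_k,\qquad u'_k=A_k\mu'+H_k.
\end{equation}
For an unattached outcome, put $H_k=u_k=u'_k$.

Now hold a race. Every outcome $k$ enters a fresh exponential time of rate $H_k$, which is infinite if $H_k=0$. An outcome attached to $\gamma$ also enters the time $X_\gamma/A_k$. Output the outcome that entered the smallest time, and call that time $S$.

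If the winning entry came from clock $\gamma$, increase $j_\gamma$ by one and set $X_\gamma=E_{\gamma,j_\gamma}$. For every other clock in the race, replace $X_\gamma$ by $X_\gamma-A_kS$, where $k$ is its attached outcome. An index increases only when the attached outcome is drawn, so $j_\gamma\le J_\gamma$ is preserved.

\emph{Step 3: correctness.} Suppose the input has shapes $a_\gamma$. We claim that, given the winning entries of all earlier races, the residuals $X_\gamma$ and the unused $E_{\gamma,j}$ are independent exponentials, with rates $a_\gamma+j_\gamma$ and $a_\gamma+j$ respectively.

Step~1 gives the claim initially. If it holds before a race, the entries are independent exponentials, because distinct outcomes use distinct clocks. By \eqref{eq:affine}, the entries of outcome $k$ have total rate $u_k$. So $k$ is output with probability $u_k/\sum_hu_h$. Given the winning entry, memorylessness shows that the excesses of the other entries over $S$ are independent exponentials with unchanged rates. They are also independent of the variables outside the race. This restores the claim.

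The output therefore has law $P$. If the input has shapes $a'_\gamma$, the same argument with the second identity in \eqref{eq:affine} gives $P'$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pure}}\label{app:pure}
\begin{proof}
The likelihood ratio of a transcript is the product of $p_k/p'_k$ over all updates, where $k$ is the topic drawn. Updates of $r$ contribute at most $e^{2TL}$ by Proposition~\ref{prop:replaced}. Tokens with words other than $t,t'$ contribute $1$.

At another token with word $t$, we have $u_h\ge u'_h$ for every $h$, so $p_k/p'_k\le u_k/u'_k$. This is $1$ unless $k=z_r$. Number the draws of $z_r$ by copies of $t$ within a window as $j=0,1,\dots$ At draw $j$, the count $x$ in the proof of Proposition~\ref{prop:window} is at least $j$. Since $g(x+1)/g(x)$ is nonincreasing, the factor is at most $g(j+1)/g(j)$. These factors telescope to at most $g(n)/g(0)=e^L$ in each of the $T+1$ windows.

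At another token with word $t'$, we have $u_h\le u'_h\le(1+1/\beta)u_h$ for every $h$, so $p_k/p'_k\le1+1/\beta$. There are at most $T(n-1)$ such updates. Multiplying the three bounds proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}[Proof of (a)]
Proposition~\ref{prop:window} gives the upper bound. For the lower bound, let each token form its own document. The scan visits $r$, then $q$ copies of $t$, then $q$ copies of $t'$, and then copies of a third word. Consider the window after the first update of $r$, starting from the following state. Token $r$ has topic~1, and the $2q$ related tokens have topic~2. The third word has $q^2$ copies in topic~1 and $\lceil q^{5/2}\rceil$ copies in topic~2.

While the related tokens are scanned, $b_1/b_2=(1+o(1))\sqrt q$ uniformly over histories. Fix $j$. After $j$ copies of $t$ have moved to topic~1, the next copy moves with probability $(\beta+j+1+o(1))/\sqrt q$ on $D$ and $(\beta+j+o(1))/\sqrt q$ on $D'$. For $t'$, the two values are exchanged.

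Fix $J$. For each of the two words, record the numbers of updates needed for its first $J$ successive moves, divided by $\sqrt q$. All these moves occur with probability tending to one; record zeros otherwise. As $q\to\infty$, the $2J$ values converge jointly in law to independent exponentials. On $D$ their rates are $\beta+j+1$ for $t$ and $\beta+j$ for $t'$, where $0\le j<J$. On $D'$ the rates are exchanged.

For exponentials with rates $\mu,\mu'$, direct integration gives
\[
e^{s\Ren}=\frac{\mu^{1+s}(\mu')^{-s}}{(1+s)\mu-s\mu'}.
\]
For the limiting pair, $e^{s\Ren}$ is thus the product of the first $J$ factors of \eqref{eq:product} with $a=\beta$, $c=1$. R\'enyi divergence is jointly lower semicontinuous under weak convergence on a Polish space~\cite{erven}. With data processing, this bounds the supremum below by the divergence of the limiting pair. Letting $J\to\infty$ gives $\rho(s)$.
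\end{proof}

\begin{proof}[Proof of (b)]
Theorem~\ref{thm:main} bounds the upper limit by $2\log(1+n/\beta)+1/\beta$. For the lower bound, fix $\eta\in(0,1)$ and put $q=\lfloor n^{1-\eta}\rfloor$. Asymptotics below are for $n\to\infty$.

Apart from token $r$, each word $j\in\{1,\dots,K\}$ occurs $n-1$ times. Its copies form document $j$, except that $q$ copies of word~2 are placed with $r$ in document~0. Token $r$ has word~1 in $D$ and word~2 in $D'$.

\emph{Step 1: the posterior separates the words.} The likelihood of $D$ is
\[
\Lambda(\phi,\theta)=\prod_i\sum_k\theta_{m(i)}^k\phi_k^{w_i},
\]
where $m(i)$ is the document of token $i$. Consider the parameters for which every coordinate of $\phi_j$ and $\theta_j$ other than the $j$th lies in $[1/n,2/n]$, for $1\le j\le K$, as does every coordinate of $\theta_0$ other than the second. This set has prior mass at least $n^{-O(1)}$. On it, the factor of $r$ is at least $1/(2n)$, and each of the other $O(n)$ factors is $1-O(1/n)$. The prior mean of $\Lambda$ is therefore at least $n^{-\kappa}$ for a constant $\kappa>0$. Hence $\Lambda\ge n^{-\kappa-1}$ with posterior probability at least $1-1/n$.

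Work on this event, and put $\zeta=2(\kappa+1)(\log n)/n$. All factors of $\Lambda$ are at most one, and each document $j\ge1$ has at least $n/2$ tokens. For large $n$, it follows that
\[
\sum_k\theta_j^k\phi_k^j\ge1-\zeta,\qquad\sum_k\theta_0^k\phi_k^2\ge n^{-(\kappa+1)/q}\ge\tfrac12.
\]
So each word $j\le K$ has a topic that gives it probability at least $1-\zeta>1/2$. These $K$ topics are distinct. Relabel them so that $\phi_j^j\ge1-\zeta$. Then $\phi_k^j\le\zeta$ for $k\ne j$.

Given these parameters, a token $i\ne r$ has $z_i\ne w_i$ with probability at most $2\zeta$. The expected number of such tokens is $O(\log n)$. Let $\pi$ be the posterior law of the topics on $D$. By Markov's inequality, with $\pi$-probability $1-o(1)$ there is a labeling for which at most $\log^2n$ tokens $i\ne r$ have $z_i\ne w_i$.

\emph{Step 2: the update of $r$.} In such a state, $n_k=(1+o(1))n$ for all $k$. Multiply the weights \eqref{eq:cgs} of token $r$ by $n$. On $D$, topic~1 then has weight $n^{1+o(1)}$, topic~2 has weight $n^{1-\eta+o(1)}$, and the others have weight $n^{o(1)}$. On $D'$, topic~1 has weight $n^{o(1)}$ and topic~2 has weight $n^{2-\eta+o(1)}$. Thus $p_1=1-o(1)$ and $p'_1\le n^{-2+\eta+o(1)}$, so
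\[
\mathrm{KL}(p\|p')\ge p_1\log\frac1{p'_1}-\log2\ge(2-\eta-o(1))\log n.
\]
This divergence does not depend on the labeling.

Let $I$ be the Kullback--Leibler divergence between one iteration on $D$ and one on $D'$, averaged over a common starting state drawn from $\pi$. Every update on $D$ preserves $\pi$. By the chain rule, $I$ is a sum of nonnegative terms, one of which is $\E_\pi\mathrm{KL}(p\|p')$ for token $r$. Hence $I\ge(2-\eta-o(1))\log n$.

\emph{Step 3: many iterations.} Fix a large $n$. The states at the ends of the iterations determine the transcript, and they form a finite Markov chain with positive transition probabilities. Let $Y_T$ be the log likelihood ratio of the transcript. The ergodic theorem gives $Y_T/T\to I$ almost surely on $D$, for any initial law.

For $\xi\in(0,I/2)$, let $S=\{Y_T>(I-\xi)T\}$. Then
\[
P_D(S)-e^{(I-2\xi)T}P_{D'}(S)\ge(1-e^{-\xi T})P_D(S)\to1.
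\]
Since $\delta<1$ and $\xi$ is arbitrary, $\liminf_T\epsilon^*_T(n,\delta)/T\ge I$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of (c)]
Take a single document containing $r$, $n-1$ copies of $t'$, and one copy of each of the $V-2$ words other than $t,t'$. Consider the transcript in which these $n-1$ copies always have topic~2 and every other token always has topic~1.

As $V\to\infty$, at every update $b_1\to1/(1+\beta)$ and $b_k\to0$ for $k\ge2$. At an update of $r$, both $p_1$ and $p'_1$ tend to one. At an update of a copy of $t'$,
\[
\frac{p_2}{p'_2}=\frac{\sum_ku'_k}{\sum_ku_k}=\frac{(\beta+1)b_1+o(1)}{\beta b_1+o(1)}\to1+\frac1\beta.
\]
All other ratios equal one. The likelihood ratio of the transcript tends to $(1+1/\beta)^{T(n-1)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:doc}}\label{app:doc}
\begin{proof}
Add an auxiliary copy of $d$ to the run on $D'$. Initialize it uniformly, and update it at its place in the scan with the probabilities it would have on $D$, given the current topics. Leave its tokens out of the counts used by other documents and out of the published matrices. The adversary's view on $D'$ is unchanged.

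By data processing, it suffices to compare the two runs with the topics of $d$ included. Given the same history, updates of $d$ have the same law in both runs and cost nothing.

The tokens of $d$ are consecutive in the scan. The other updates thus form $T+1$ windows, in each of which the topics of $d$ are fixed and no token is updated twice. Fix a window. Let $c_{kt}$ count the tokens of $d$ with word $t$ and topic $k$, and let $c_k=\sum_tc_{kt}$. Then
\begin{equation}\label{eq:counts}
\begin{gathered}
c_{kt}\le B,\qquad\sum_{k,t}c_{kt}^2\le\sum_tf_t^2\le F,\\
c_k\le VB,\qquad\sum_kc_k^2\le VF,
\end{gathered}
\end{equation}
where the last inequality follows from Cauchy--Schwarz.

At a token outside $d$ with word $t$, let $x$ and $y$ be the values of $n_k^t$ and $n_k$ without $d$ and without that token. The document factor is the same in both runs, so
\[
\frac{u_k}{u'_k}=\frac{1+c_{kt}/(x+\beta)}{1+c_k/(y+V\beta)}.
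\]
We attach outcome $k$ according to the size of this ratio.
\begin{itemize}
\item If it exceeds one, use a clock $(k,t)$ with shapes $(\beta+c_{kt},\beta)$. The counter of this clock satisfies $J\le x$, so $u_k/u'_k\le1+c_{kt}/(\beta+J)$.
\item If it is below one, use a clock $k$ with shapes $(V\beta,V\beta+c_k)$. The counter of this clock satisfies $J\le y$, so $u'_k/u_k\le1+c_k/(V\beta+J)$.
\end{itemize}
Both counter bounds hold because a token updated in the window keeps its new topic for the rest of the window. Distinct outcomes use distinct clocks, so Lemma~\ref{lem:clock} applies. Clocks with equal shapes contribute nothing. By Lemma~\ref{lem:gamma} and \eqref{eq:counts}, the divergence of the window in either direction is at most
\[
\sum_{k,t}\frac{(1+s)c_{kt}^2}{\beta-sc_{kt}}+\sum_k\frac{(1+s)c_k^2}{V\beta-sc_k}\le\frac{2F(1+s)}{\beta-sB}.
\]

Finally, condition on all the topics. The $T$ published matrices are then independent. For each matrix, let $c_{kt}$ denote the counts of $d$ at its time of publication. Cell $(k,t)$ is obtained from $\Ga(\beta+c_{kt})$ on $D$, and from $\Ga(\beta)$ on $D'$, by adding an independent Gamma variable of the same shape in both runs. By Lemma~\ref{lem:gamma}, a matrix costs at most $F(1+s)/(\beta-sB)$.

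Composition gives the coefficient $2(T+1)F+TF=W$. Conversion and \eqref{eq:Delta} finish the proof.
\end{proof}

\section{\textsf{HDP-LDA} with Running Counts}\label{app:hdp}
We justify the claim in Section~\ref{sec:limits}. Consider one iteration that adds Laplace noise of scale $2/\epsilon_L$ to the counts, shows the noisy counts to the adversary, and updates them after each draw. As in~\cite{zhao}, the numerator of the word factor is clipped at a finite $C\ge1$ and its denominator is not.

Take $K=V=2$, with token $r$ first and $n-1$ copies of $t'$ after it. Consider the following event. All initial topics equal~2. Both noisy counts of topic~1 lie in $(0,1/M)$, and both noisy counts of topic~2 lie in $(M,M+1)$. Token $r$ moves to topic~1, and all other tokens stay in topic~2.

The densities of the noisy counts on $D$ and $D'$ are within a factor $e^{\epsilon_L}$. Let $M\to\infty$. Uniformly on the event, the weight of topic~2 tends to zero, so $r$ moves with probability tending to one on both corpora. At each later token, the weight of topic~2 is the same on both corpora. The numerator for topic~1 tends to $\beta$ on $D$ and to $\beta+1$ on $D'$, and its other factors agree. Each of these tokens thus contributes a likelihood ratio tending to $1+1/\beta$. The pure privacy loss is therefore at least $(n-1)\log(1+1/\beta)-\epsilon_L$.

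\end{document}
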